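# Inferred neuronal connections are orthogonal projections of the true connections in the Gaussian mean-field approximation

Claude

*Autonomous unpublished manuscript*

When a point-process model is fit to part of a spiking network, the inferred coupling filters can resemble spike train covariances more than they resemble synapses. Liang and Brinkman analyzed this effect for stable networks in a Gaussian mean-field approximation, with unlimited data and an exponential nonlinearity in the fitted model. We give a short proof of their analytic results under the same assumptions. Completing a square shows that the inferred filters are an orthogonal projection of the true ones. This yields the estimation equation, uniqueness of its solution, exact recovery under full observation, and the weak-coupling expansion. In a homogeneous all-to-all network, the covariance, the inferred filter, and the true filter solve one equation, up to scale, at observed fractions $0$, $p$, and $1$. Their overlaps can then be compared by the Cauchy–Schwarz inequality. For $\alpha$-function synapses a polynomial identity solves the equation, and the scaling laws at the edge of stability reduce to overlaps of exponentials.

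## I. INTRODUCTION

A recording samples only part of a neural circuit, so connections fitted to it must also account for neurons that were not recorded [1–3]. Liang and Brinkman [1] found in simulations that, under weak coupling or heavy subsampling, maximum-likelihood filters closely follow the positive-lag covariances. They explained this within a Gaussian approximation around mean-field theory.

Their paper has no numbered theorem. We take its main theorem to be the whole of that explanation: the integral equation for the inferred filters [their Eq. (14)], its weak-coupling solution [Eqs. (8) and (17)], and the exact solution and overlap laws for homogeneous networks [Eqs. (18)–(22)]. Their derivation uses a generating functional, contour integration, the Wiener–Hopf splitting procedure, and computer algebra.

Several ingredients of a shorter argument are known. With Gaussian covariates, the expected Poisson log-likelihood becomes quadratic once the baseline is optimized [4,5]. The true kernel of a linear Hawkes process satisfies a Wiener–Hopf equation [6], and Bacry and Muzy proved uniqueness by Wiener–Hopf factorization [7]. The expression of a causal predictor as one minus an inverse spectral factor is classical [8]. Jung and Lee recently used it, together with Riccati equations, for Hawkes processes with hidden common input [9]. Wakhloo and Mizera study the recovery of connections from covariances in large nonlinear networks [10]. Omitted-variable bias is familiar in spike train regression [11], and one of the overlap comparisons below has a counterpart for ridge regression [12, Lemma 58].

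We use the ideas of Refs. [4–6,8] and prove every step needed from them. The simplification comes from two observations. First, the likelihood measures a squared distance to the true filters, so existence and uniqueness need no factorization theorem. Second, in a homogeneous network the three functions to be compared belong to one family, so a single calculation treats them all. The proofs use only Young's convolution inequality, elementary Hilbert space facts, and transforms of exponentials.

Section II gives the model and the theorems, Sec. III compares them with Ref. [1], and the Appendices contain the proofs.

## II. RESULTS

### A. Model definition

The network has $N$ spike trains $\dot n_i$ with intensities $\lambda_0\exp(\mu_i+\sum_j J_{ij}*\dot n_j)$. The filters $J_{ij}$ are real, lie in $L^1\cap L^2$, and are causal, meaning that they vanish for $t<0$. Fix a solution of the mean-field equations
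$$
r_i=\lambda_0\exp\Big(\mu_i+\sum_j r_j\int J_{ij}\Big).
$$
Write $\mathbf R=\operatorname{diag}(r_i)$ and $\mathbf M^\dagger(t)=\mathbf M(-t)^T$. We call the network *stable* if $\delta\mathbf I-\mathbf{RJ}$ has a convolution inverse $\boldsymbol\Delta=\delta\mathbf I+\boldsymbol\Psi$ with $\boldsymbol\Psi$ causal and integrable.

The Gaussian approximation [1,13] replaces the spike trains by a stationary Gaussian process with means $r_i$ and covariance
$$
\mathbf C=\boldsymbol\Delta*\mathbf R\boldsymbol\Delta^\dagger=\mathbf R\,\delta+\overline{\mathbf C}. \tag{1}
$$
Since $\boldsymbol\Psi=\mathbf{RJ}+\boldsymbol\Psi*\mathbf{RJ}$, both $\boldsymbol\Psi$ and $\overline{\mathbf C}$ lie in $L^1\cap L^2$.

Let $\mathcal H$ be the space of square-integrable causal row vectors $u=(u_1,\dots,u_N)$, with the usual inner product and norm. Define
$$
Tu=(u*\mathbf C)\big|_{t>0},\qquad \langle u,v\rangle_C=\langle u,Tv\rangle .
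$$
A set $O$ of $N_{\rm obs}$ neurons is observed, and $\mathcal H_O$ consists of the vectors with $u_k=0$ for $k\notin O$. For $i\in O$ we fit the intensity
$$
\hat\phi_i(0)=\exp\Big(m+\sum_j\int_{0^+}^\infty u_j(s)\,[\dot n_j(-s)-r_j]\,ds\Big),\qquad m\in\mathbb R,\ u\in\mathcal H_O .
$$
Centering the spike trains only reparametrizes the baseline. The exponent is Gaussian with mean $m$ and variance $\langle u,u\rangle_C$. The infinite-data log-likelihood $\mathbb E[\dot n_i\ln\hat\phi_i-\hat\phi_i]$ is therefore
$$
\mathcal L_i(m,u)=r_im+\langle\overline{\mathbf C}_i,u\rangle-\exp\big(m+\tfrac12\langle u,u\rangle_C\big), \tag{2}
$$
where a single subscript denotes a row. The inferred filters $\hat{\mathbf J}_i$ are the maximizing $u$. Equations (1) and (2) are the approximation of Ref. [1], and all results below concern them.

The overlap of two nonzero functions on $t>0$ is $\rho(f,g)=\langle f,g\rangle/(\|f\|\|g\|)$. For a given pair $i,j$, we write $\rho_{CJ}$, $\rho_{C\hat J}$, and $\rho_{J\hat J}$ for the overlaps among $\overline C_{ij}$, $J_{ij}$, and $\hat J_{ij}$.

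### B. Arbitrary networks

**Theorem 1.** *Let the network be stable and let $i\in O$.*

*(a) The likelihood (2) has a unique maximizer. The row $\hat{\mathbf J}_i$ is the orthogonal projection of $\mathbf J_i$ onto $\mathcal H_O$ for the inner product $\langle\cdot,\cdot\rangle_C$. Equivalently, it is the unique solution in $\mathcal H_O$ of*
$$
C_{ij}(t)=r_i\sum_{k\in O}(\hat J_{ik}*C_{kj})(t),\qquad t>0,\ j\in O. \tag{3}
$$
*If neuron $i$ has no hidden inputs, and in particular if all neurons are observed, then $\hat{\mathbf J}_i=\mathbf J_i$.*

*(b) Let $\varepsilon=\max_{k,l}(\|J_{kl}\|_1+\|J_{kl}\|_2)\to0$, with $N$ fixed and the rates bounded away from $0$ and $\infty$. Put*
$$
D_{ij}^k(t)=r_k\int_0^\infty J_{ik}(s)\,[J_{kj}(t-s)+J_{jk}(s-t)]\,ds .
$$
*Then for $j\in O$, in $L^2(0,\infty)$,*
$$
\frac{\overline C_{ij}}{r_ir_j}=J_{ij}+\sum_{k=1}^N D^k_{ij}+O(\varepsilon^3),\qquad
\hat J_{ij}=J_{ij}+\sum_{k\notin O}D^k_{ij}+O(\varepsilon^3). \tag{4}
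$$
*If $\|J_{ij}\|_2/\varepsilon$ stays bounded away from zero, all three overlaps are $1-O(\varepsilon^2)$.*

The proofs are in Appendices A and B. They do not use the mean-field equations. They therefore also cover a generative nonlinearity with gains $g_i\ne r_i$, whose response function inverts $\delta\mathbf I-\operatorname{diag}(g_i)\mathbf J$: replace $J_{ij}$ by $g_iJ_{ij}/r_i$ throughout.

### C. Homogeneous networks

Now let $\mu_i=\mu$, $r_i=r$, and $J_{ij}(t)=Jh(t)$ for all $i,j$, including $i=j$. Here $J\neq0$ and $\|h\|_1=1$. Put
$$
x=NJr,\qquad p=N_{\rm obs}/N .
$$
In a stable network $\delta-xh$ has a causal inverse $d$, and we set $c=d*d^\dagger-\delta$. Treating $p\in[0,1]$ as a continuous parameter, consider the equation
$$
f_p+p\,f_p*c=c\qquad(t>0) \tag{5}
$$
for a causal function $f_p$. We measure time in units of the synaptic time constant and write $\tilde f(s)$ for the Laplace transform.

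**Theorem 2.** *(a) In a stable homogeneous network, Eq. (5) has a unique solution in $L^2(0,\infty)$, which is continuous in $p$. For $t>0$ and $i,j\in O$,*
$$
\overline C_{ij}=\frac rN f_0,\qquad \hat J_{ij}=\frac{f_p}{Nr},\qquad J_{ij}=\frac{f_1}{Nr}. \tag{6}
$$
*Thus the overlaps depend only on $h$, $x$, and $p$, and $\lim_{p\to0}\rho_{J\hat J}=\lim_{p\to1}\rho_{C\hat J}=\rho_{CJ}$. All three are positive, and*
$$
\rho_{CJ}\le\rho_{C\hat J}\,\rho_{J\hat J},\qquad 1-\rho_{C\hat J}^2\le p^2\|c\|_1^2 . \tag{7}
$$
*The first inequality is strict if $0<p<1$ and $\rho_{CJ}<1$. If $|x|<1$, then $\|c\|_1\le(1-|x|)^{-2}-1$.*

*(b) Let $x<1$, and put*
$$
b=1-x,\qquad a=\sqrt{p+(1-p)b^2},
$$
$$
\sigma=\sqrt{4+\frac{2(a-b)(1-a)}{1+b}},\qquad \gamma=\frac{2(1-a)}{(1+b)(2+\sigma)} .
$$
*For the exponential filter $h=e^{-t}$ and the $\alpha$-function filter $h=te^{-t}$, the network is stable, $\rho_{CJ}<1$, and, respectively,*
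$$
\tilde f_p(s)=\frac{1-b^2}{a+b}\,\frac1{s+a},\qquad
\tilde f_p(s)=\frac{1-b^2}{a+b}\,\frac{1+\gamma s}{s^2+\sigma s+a}. \tag{8}
$$

*(c) Let $h=te^{-t}$, $0<x<1$, and $\zeta=2(1-NJ\lambda_0e^{1+\mu})$. As $\zeta\to0$ and $p\to0$, at any relative rate,*
$$
\rho_{CJ}\sim2\zeta^{1/4},\qquad
\rho_{J\hat J}\sim2(p+\zeta)^{1/4},\qquad
\rho_{C\hat J}\sim\frac{2[\zeta(p+\zeta)]^{1/4}}{\sqrt\zeta+\sqrt{p+\zeta}}. \tag{9}
$$
*For fixed $p>0$, $\rho_{J\hat J}$ has a positive limit as $\zeta\to0$.*

The proofs are in Appendices C and D. By Eq. (7), the inferred filter in a homogeneous network aligns with the covariance when $p$ is small at fixed $x$, or when $x$ is small at any $p$.

For $\zeta\ll p\ll1$, Eq. (9) gives
$$
\rho_{CJ}\sim2\zeta^{1/4},\qquad \rho_{J\hat J}\sim2p^{1/4},\qquad \rho_{C\hat J}\sim2(\zeta/p)^{1/4},
$$
which are Eqs. (20)–(22) of Ref. [1]. For $p\ll\zeta\ll1$ it gives $\rho_{C\hat J}\to1$. Hence the correlation with the covariance is lost in a window of width $\zeta\asymp p$ at the edge of stability.

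## III. DISCUSSION AND FUTURE DIRECTIONS

The two theorems contain the analytic results of Ref. [1] listed in Sec. I, and they add three points:

- Recovery under full observation, obtained there to second order for general networks, holds exactly. This agrees with the Hawkes theory [6,7].
- The ordering $\rho_{CJ}<\min(\rho_{C\hat J},\rho_{J\hat J})$, read there from plots, follows from the product inequality in Eq. (7).
- Equation (9) describes the whole crossover as well as its ends.

The explicit solution also becomes shorter. Let $-a_\pm$ be the zeros of $s^2+\sigma s+a$. When they are distinct, inverting the transform in Eq. (D2) gives the $\alpha$-function solution
$$
\hat J(t)=\frac{[(1-a_+)^2-x]\,e^{-a_+t}-[(1-a_-)^2-x]\,e^{-a_-t}}{N_{\rm obs}\,r\,(a_+-a_-)},
$$
where $a_\pm^2=1+(1-p)x\pm\sqrt{(1-p)x(4-px)}$. The short amplitude formula that Ref. [1] gives for one observed neuron thus holds for any number, after division by $N_{\rm obs}$.

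Two printed details of Ref. [1] need correction when comparing formulas. The factor $4-Jr$ in its $a_\pm(n)$ should be $4-nJr$. Also, the stable rate, which has $x<1$, lies on the principal branch of the Lambert function rather than on $W_{-1}$.

Like the analysis it simplifies, this proof takes the Gaussian approximation as a hypothesis. It does not bound the error of that approximation for the spiking process, and it does not prove the simulation findings for strongly coupled random or excitatory-inhibitory networks. Theorem 1(a) applies to the Gaussian versions of those networks when they are stable, and estimating the projection there is a natural next problem.

## APPENDIX A: THE LIKELIHOOD AS A SQUARED DISTANCE

We prove Theorem 1(a). By Eq. (1),
$$
\langle u,v\rangle_C=\int (u*\boldsymbol\Delta)\,\mathbf R\,(v*\boldsymbol\Delta)^T\,dt .
$$
By Young's inequality, convolution with $\boldsymbol\Delta$ and with its inverse $\delta\mathbf I-\mathbf{RJ}$ are both bounded on $\mathcal H$. Hence $\langle\cdot,\cdot\rangle_C$ is an inner product whose norm $\|\cdot\|_C$ is equivalent to $\|\cdot\|$. In particular, $T$ is bounded, symmetric, and positive, with a bounded inverse.

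Equation (1) also gives $(\delta\mathbf I-\mathbf{RJ})*\mathbf C=\mathbf R\boldsymbol\Delta^\dagger$, which vanishes for $t>0$. Its $i$th row is Hawkes's identity
$$
\overline{\mathbf C}_i=r_i\,T\mathbf J_i\qquad(t>0). \tag{A1}
$$
Insert this into Eq. (2), change variables to $\theta=m+\frac12\|u\|_C^2$, and complete the square:
$$
\mathcal L_i=\big(r_i\theta-e^\theta\big)+\frac{r_i}2\|\mathbf J_i\|_C^2-\frac{r_i}2\|u-\mathbf J_i\|_C^2 .
$$
The unique maximizer has $\theta=\ln r_i$ and $u$ equal to the projection of $\mathbf J_i$ onto the closed subspace $\mathcal H_O$. The projection is characterized by $(Tu)_j=(T\mathbf J_i)_j$ for $j\in O$, which by Eq. (A1) is Eq. (3). If $\mathbf J_i\in\mathcal H_O$, it is its own projection. ∎

## APPENDIX B: WEAK COUPLING

We prove Theorem 1(b). Separating the $\delta$ term of $\mathbf C$ in Eqs. (A1) and (3) gives, for $t>0$,
$$
\frac{\overline C_{ij}}{r_ir_j}
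=J_{ij}+\frac1{r_j}\sum_{k=1}^N J_{ik}*\overline C_{kj}
=\hat J_{ij}+\frac1{r_j}\sum_{k\in O}\hat J_{ik}*\overline C_{kj}. \tag{B1}
$$
The geometric series for $\boldsymbol\Delta$ gives $\overline C_{kj}(t)=r_kr_j[J_{kj}(t)+J_{jk}(-t)]+O(\varepsilon^2)$ in $L^1$. Hence $J_{ik}*\overline C_{kj}/r_j=D^k_{ij}+O(\varepsilon^3)$ in $L^2$, which proves the first expansion in Eq. (4).

Convolution with $\overline C_{kj}$ has norm $O(\varepsilon)$. Equation (B1) therefore gives first $\hat{\mathbf J}_i=O(\varepsilon)$ and then $\hat J_{ij}=J_{ij}+O(\varepsilon^2)$ for $j\in O$. The last term of Eq. (B1) is thus $\sum_{k\in O}D^k_{ij}+O(\varepsilon^3)$. Subtracting it from the first expansion proves the second.

Finally, the distance from $f$ to the line through $g$ is $\|f\|\sqrt{1-\rho(f,g)^2}$, so
$$
1-\rho(f,g)^2\le\|f-g\|^2/\|f\|^2 . \tag{B2}
$$
The functions $J_{ij}$, $\hat J_{ij}$, and $\overline C_{ij}/(r_ir_j)$ have norms of order $\varepsilon$ and differ by $O(\varepsilon^2)$. Their overlaps are therefore positive and equal to $1-O(\varepsilon^2)$. ∎

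## APPENDIX C: ONE FAMILY OF FILTERS

We prove Theorem 2(a). Let $\boldsymbol\Pi$ be the projector with all entries $1/N$. Since $\mathbf{RJ}=xh\boldsymbol\Pi$, stability amounts to the existence of a causal inverse $d$ with $d-\delta$ integrable. Then $\boldsymbol\Delta=\delta(\mathbf I-\boldsymbol\Pi)+d\,\boldsymbol\Pi$ and $\overline{\mathbf C}=rc\,\boldsymbol\Pi$.

Let $Sf=(f+f*c)|_{t>0}$. This is the operator $T$ for one neuron with unit rate and filter $xh$. By Appendix A, $S$ is symmetric and positive with a bounded inverse, and $S(xh)=c$ on $t>0$. Equation (5) reads
$$
[(1-p)+pS]f_p=c .
$$
The operator in brackets is positive and bounded below uniformly in $p$. So $f_p$ exists, is unique and nonzero, and is continuous in $p$, with $f_0=c$ and $f_1=xh=S^{-1}f_0$. Substituting $\hat J_{ij}=f_p/(Nr)$ turns Eq. (3) into Eq. (5). Uniqueness in Theorem 1 now gives Eq. (6).

Writing $u=f_p$, we have
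$$
f_0=(1-p)u+pSu,\qquad f_1=pu+(1-p)S^{-1}u . \tag{C1}
$$
These formulas and $f_0=Sf_1$ show that all three overlaps are positive. Expanding the inner products gives
$$
\langle f_0,u\rangle\langle u,f_1\rangle-\langle f_0,f_1\rangle\|u\|^2
=p(1-p)\big[\langle u,Su\rangle\langle u,S^{-1}u\rangle-\|u\|^4\big].
$$
The bracket is nonnegative by Cauchy–Schwarz for $S^{1/2}u$ and $S^{-1/2}u$. Dividing by $\|f_0\|\|f_1\|\|u\|^2$ gives the first inequality in Eq. (7). The bracket vanishes only if $u$ is an eigenvector of $S$, in which case Eq. (C1) gives $\rho_{CJ}=1$.

By Eq. (5), $\|f_0-f_p\|\le p\|c\|_1\|f_p\|$, so Eq. (B2) gives the second inequality. For $|x|<1$, the geometric series gives $\|d-\delta\|_1\le y=|x|/(1-|x|)$. Hence $\|c\|_1\le2y+y^2=(1-|x|)^{-2}-1$. ∎

## APPENDIX D: EXPONENTIAL AND $\alpha$-FUNCTION FILTERS

### 1. Explicit solution

We prove Theorem 2(b). Write $\tilde h=1/Q$, where $Q=1+s$ or $Q=(1+s)^2$, and put $B=Q-x$. Let $A=s+a$ or $A=s^2+\sigma s+a$, respectively. Since $a$ lies between $b$ and $1$, we have $\sigma\ge2$.

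These polynomials are monic, have positive coefficients, and have degree at most two, so their zeros lie in $\operatorname{Re}s<0$. Each ratio of two of them is therefore the transform of $\delta$ plus a causal, exponentially decaying function. In particular the network is stable, with $\tilde d=Q/B$.

On the axis $s=i\omega$,
$$
|A|^2=p|Q|^2+(1-p)|B|^2 . \tag{D1}
$$
Indeed, the leading terms agree, and the constant terms agree by the definition of $a$. In degree two, the $\omega^2$ terms agree when $\sigma^2-4=2(a-b)-2p(1-b)$. This is the definition of $\sigma$, because $p(1-b)=(a^2-b^2)/(1+b)$.

By Eq. (D1), $\delta+pc$ has Fourier transform $|A/B|^2$. For $p>0$, define a causal function $f$ by
$$
p\tilde f=1-B/A . \tag{D2}
$$
Then $(\delta-pf)*(\delta+pc)$ has Fourier transform $\overline{A/B}$, so it vanishes for $t>0$. Expanding the product shows that $f$ solves Eq. (5). Hence $\tilde f_p=(A-B)/(pA)$.

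This is Eq. (8), because $(a-b)/p=(1-b^2)/(a+b)$ and $\sigma-2=\gamma(a-b)$. The case $p=0$ follows by continuity. Lastly, $\tilde f_0$ has a pole at a zero of $B$, whereas the only pole of $\tilde h$ is $-1$, where $B=-x\neq0$. So $\rho_{CJ}<1$. ∎

### 2. The edge of stability

We prove Theorem 2(c). The mean-field equation gives $NJ\lambda_0e^{1+\mu}=xe^{1-x}=(1-b)e^b$. Thus $\zeta\to0$ is equivalent to $b\to0$. In the joint limit,
$$
b^2\sim\zeta,\qquad a^2\sim p+\zeta,\qquad \sigma\to2,\qquad\gamma\to\tfrac12 .
$$
The zeros $-a_\pm$ of $A$ are then real, with $a_+\to2$ and $a_-=a/a_+\sim a/2$. By Eq. (8), $f_p$ is a positive multiple of
$$
(1-\gamma a_-)e^{-a_-t}-(1-\gamma a_+)e^{-a_+t}=e^{-a_-t}\,[1+o(1)],
$$
where the error is uniform in $t>0$. The same holds for $f_0$, with $a$ replaced by $b$. All integrands in the overlaps are positive, so replacing $f_p$ and $f_0$ by these exponentials changes each overlap by a factor $1+o(1)$. Now
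$$
\rho(e^{-\alpha t},e^{-\beta t})=\frac{2\sqrt{\alpha\beta}}{\alpha+\beta},\qquad
\rho(e^{-\alpha t},te^{-t})=\frac{2\sqrt{2\alpha}}{(1+\alpha)^2}.
$$
Therefore $\rho_{CJ}\sim2\sqrt b$, $\rho_{J\hat J}\sim2\sqrt a$, and $\rho_{C\hat J}\sim2\sqrt{ab}/(a+b)$. This is Eq. (9).

For fixed $p>0$ and $b\to0$, we have $a\to\sqrt p>0$. By Eq. (8), $f_p$ and $f_1$ converge in $L^2$ to nonzero functions, so $\rho_{J\hat J}$ converges. Its limit is positive because Eq. (C1) gives $\langle f_p,f_1\rangle\ge p\|f_p\|^2$. ∎

---

[1] T. Liang and B. A. W. Brinkman, Phys. Rev. E **109**, 044404 (2024).

[2] D. Q. Nykamp, Math. Biosci. **205**, 204 (2007).

[3] B. A. W. Brinkman, F. Rieke, E. Shea-Brown, and M. A. Buice, PLoS Comput. Biol. **14**, e1006490 (2018).

[4] I. M. Park and J. W. Pillow, Adv. Neural Inf. Process. Syst. **24** (2011).

[5] A. D. Ramirez and L. Paninski, J. Comput. Neurosci. **36**, 215 (2014), arXiv:1305.5712.

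[6] A. G. Hawkes, J. R. Stat. Soc. B **33**, 438 (1971).

[7] E. Bacry and J.-F. Muzy, IEEE Trans. Inf. Theory **62**, 2184 (2016), arXiv:1401.0903.

[8] M. C. Yovits and J. L. Jackson, IRE Natl. Conv. Rec., Part 4, 193 (1955).

[9] J. Jung and K. Lee, arXiv:2610.19428.

[10] A. J. Wakhloo and S. Mizera, arXiv:2611.21592.

[11] I. H. Stevenson, Neural Comput. **30**, 3227 (2018).

[12] A. Tsigler, L. F. O. Chamon, S. Frei, and P. L. Bartlett, arXiv:2503.07966.

[13] G. K. Ocker, K. Josić, E. Shea-Brown, and M. A. Buice, PLoS Comput. Biol. **13**, e1005583 (2017).
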